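# Rare Degeneracy Forces Generically Spectrahedral Normal Cones

Claude

*Autonomous unpublished manuscript*

We consider linear optimization over a compact convex set $F\subset\mathbf R^n$ with nonempty interior. Objectives having a degenerate maximizer are known to form a null set. We determine how small this set can be, given the typical normal cone. Suppose its $(n-\mu)$-dimensional Hausdorff measure is zero, for an integer $\mu\ge1$. Then, for almost every objective, the normal cone at the maximizer is defined by a linear matrix inequality whose order is the codimension of the cone, and whose matrix loses rank at least $\mu$ on the relative boundary. We assume neither smoothness nor semialgebraicity. Conversely, every nonzero pointed cone with such a description is the generic normal cone of a semialgebraic set satisfying the hypothesis. One consequence is that the exceptional set in the generic partial smoothness theorem of Bolte, Daniilidis, and Lewis can have codimension at least two, with an active manifold of dimension $r<n$, if and only if $n\le r(r+3)/2$.

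*Key words:* convex optimization; strict complementarity; generic; partial smoothness; spectrahedron; Hausdorff measure; Monge–Ampère measure

*MSC subject classification:* Primary: 90C31; secondary: 52A20, 90C22, 28A78

## 1. Introduction.

Sensitivity analysis and local convergence theory commonly assume strict complementarity. For the problem of maximizing $\langle c,\cdot\rangle$ over a convex set $F\subset\mathbf R^n$, the intrinsic form of this assumption is *nondegeneracy*: the vector $c$ lies in the relative interior of the normal cone at the maximizer. The usual justification is that few objectives violate it.

The basic result is due to Larman [13], who showed that the relative boundaries of the proper faces of a convex body occupy a null subset of its surface. Alizadeh et al. [1] proved generic strict complementarity for semidefinite programs, and Pataki and Tunçel [16] used Larman's theorem to treat general conic programs. Bolte et al. [2] fixed a compact convex feasible region and proved that almost every objective has a unique nondegenerate maximizer. When the region is semialgebraic, they proved much more. Outside an exceptional set of dimension at most $n-1$, the maximizer moves smoothly on an "active manifold," and second-order sufficient conditions hold. Extensions appear in Drusvyatskiy and Lewis [5] and Drusvyatskiy et al. [6].

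These results bound the exceptional set from above. We ask how much smaller it can be. For a polytope, the degenerate objectives form the walls of the normal fan, so they have codimension one. For the set of positive semidefinite matrices of trace one, they are the matrices whose largest eigenvalue is multiple. These have codimension two, three, or five, according as the entries are real, complex, or quaternionic. The difference matters in parametric optimization: a path of objectives can be perturbed to miss a semialgebraic set of codimension two, but it may have to cross a wall.

We show that the presence of matrices in the second example is unavoidable. Let $F$ be any convex body whose degenerate objectives have $(n-\mu)$-dimensional Hausdorff measure zero, for an integer $\mu\ge 1$. Our main result, Theorem 5.1, states that for almost every objective, the normal cone at the maximizer is *spectrahedral*. If the cone has codimension $r$, then it is defined by an $r\times r$ linear matrix inequality, and the matrix has a kernel of dimension at least $\mu$ throughout the relative boundary. Thus a hypothesis purely about measure forces algebraic structure.

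Theorem 6.1 provides an exact converse: every nonzero pointed cone with such a description occurs, for the same $r$ and $\mu$, with $F$ semialgebraic. We also deduce bounds involving only dimensions. For example, if a semialgebraic body in $\mathbf R^n$ has a generic active manifold of dimension $r$, and $n>r(r+3)/2$, then its exceptional set has dimension exactly $n-1$. For all other pairs $r<n$, this conclusion can fail.

We know of no earlier general lower bound of this kind. For the MaxCut relaxation, de Carli Silva and Tunçel [4] exhibit failure of strict complementarity on the boundaries of the normal cones at vertices. Ma and Sun [14] use Hausdorff measures of relative boundaries to restrict the dimensions of the faces of a body and its polar. Caravenna and Daneri [3] show that Lebesgue measure disintegrates into absolutely continuous measures on the faces of a convex function.

The closest antecedent lies in differential geometry. Kuiper [12] showed that a smooth tight immersion of a closed $r$-dimensional manifold spans at most $r(r+3)/2$ dimensions, by mapping a normal space injectively to quadratic forms through the second fundamental form. This idea suggests where our matrices should come from when a smooth active manifold exists. Our numerical bound for general $\mu$ also has the same form as Zak's bound for smooth complex projective varieties with a given secant defect [20].

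A general convex body, however, need not have any active manifold [2, §5]. Alexandrov's theorem is no substitute, because the curvature it provides can vanish almost everywhere (Zamfirescu [21]). We instead extract the matrices from an inequality between Monge–Ampère measures. Its proof adapts the covering method of Macbeath [15] and Ewald et al. [7].

## 2. Preliminary results.

Our convex-analytic terminology follows Rockafellar [17]. We write $\operatorname{ri}$ and $\operatorname{rbd}$ for relative interior and relative boundary, and $M^\circ$ for the polar of a set $M$. A *convex body* is a compact convex set with nonempty interior. We denote the Lebesgue measure of a set $S$ by $|S|$, Hausdorff outer measure by $\mathcal H^k$, and Hausdorff dimension by $\dim$. For semialgebraic sets, this is the usual dimension. The space of real symmetric $r\times r$ matrices is $\mathbf S^r$.

**Notation.** Throughout, $F\subset\mathbf R^n$ is a convex body, with $n\ge2$ and support function $\sigma_F$. Its normal cones
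$$N_F(x)=\{c:\langle c,x'-x\rangle\le0\ \text{ for all }x'\in F\}$$
are pointed. When $\langle c,\cdot\rangle$ has a unique maximizer over $F$, we call it $x_c$. The set of *degenerate objectives* is
$$Z_F=\bigcup_{x\in F}\operatorname{rbd}N_F(x).$$
It always contains zero.

**Proposition 2.1 (Generic Nondegeneracy; [2, Proposition 2.1 and Theorem 2.1]).** *For almost every $c\in\mathbf R^n$, the maximizer $x_c$ is unique and $c\in\operatorname{ri}N_F(x_c)$.*

The set $F$ is *partly smooth* at a point $x$ of a $C^2$ manifold $\mathcal M\subset F$ if the restriction of $N_F$ to $\mathcal M$ is continuous at $x$, and $N_F(x)$ spans the normal space $N_{\mathcal M}(x)$. We call an objective $\bar c$ *regular* if there is a manifold $\mathcal M$, the *active manifold*, with the following property. Every $c$ near $\bar c$ has a unique maximizer $x_c\in\mathcal M$, the set $F$ is partly smooth there, $c\in\operatorname{ri}N_F(x_c)$, and $\langle c,\cdot\rangle$ decays quadratically along $\mathcal M$ near $x_c$. In that case $x_c$ depends smoothly on $c$ [2, Theorem 4.1], and the codimension of $N_F(x_c)$ equals $\dim\mathcal M$.

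The objectives that are not regular form the *exceptional set* $E_F$. Clearly $Z_F\subset E_F$. For semialgebraic $F$, the main result of [2] gives $\dim E_F\le n-1$.

We use two standard analytic tools. The *Monge–Ampère measure* of a finite convex function $\varphi$ on an open convex set $\Omega\subset\mathbf R^r$ is defined by $\operatorname{MA}(\varphi)(S)=|\partial\varphi(S)|$.

**Proposition 2.2 (Monge–Ampère Measures; Gutiérrez [10, §§1.1–1.2]).** *The set function $\operatorname{MA}(\varphi)$ is a locally finite Borel measure on $\Omega$. If $\varphi$ is $C^2$, it has density $\det\nabla^2\varphi$. If convex functions $\varphi_i$ converge locally uniformly to $\varphi$, then $\int\chi\,d\operatorname{MA}(\varphi_i)\to\int\chi\,d\operatorname{MA}(\varphi)$ for every continuous $\chi$ with compact support in $\Omega$.*

**Proposition 2.3 (Slicing; Federer [8, 2.10.25]).** *Let $\pi$ be a locally Lipschitz map from an open subset of $\mathbf R^n$ to the unit sphere $S^{d-1}$, and let $k\ge0$. If $\mathcal H^{k+d-1}(Z)=0$, then $\mathcal H^k(Z\cap\pi^{-1}(\theta))=0$ for $\mathcal H^{d-1}$-almost every $\theta$.*

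## 3. Spectrahedral cones and multiplicity.

The following notion governs the size of $Z_F$.

**Definition 3.1.** Let $C\ne\{0\}$ be a pointed closed convex cone, and let $\mu\ge1$ be an integer. A *representation of order $r$ and multiplicity $\mu$* is a linear map $A:\operatorname{span}C\to\mathbf S^r$, taking some positive definite value, such that
$$C=\{t:A(t)\succeq0\}\qquad\text{and}\qquad\dim\ker A(t)\ge\mu\quad\text{for all }t\in\operatorname{rbd}C.$$

Pointedness makes $A$ injective, and $\operatorname{ri}C=\{t:A(t)\succ0\}$. After a congruence, we may assume that $A(t_0)=I$ at any chosen point $t_0\in\operatorname{ri}C$. The kernel condition then says that the smallest eigenvalue of every matrix $A(t)$ has multiplicity at least $\mu$.

For $\mu=1$ this condition is automatic, so the cones having some representation are exactly the nonzero pointed spectrahedral cones. The direct sum of $\mu$ copies of any representation has multiplicity $\mu$. For a fixed order, however, multiplicity restricts the dimension of the cone. Related questions about multiple eigenvalues in matrix spaces are studied by Friedland et al. [9].

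**Proposition 3.1 (Dimension Bound).** *If $C$ has a representation of order $r$ and multiplicity $\mu$, then*
$$\dim C\le g(r):=\frac{r(r-\mu+2)}{2\mu}.$$

*Proof.* We use induction on $r$. Let $L$ be the range of the representation, normalized to contain $I$. Let $\nu\ge\mu$ be the least multiplicity of the smallest eigenvalue of a matrix in $L$.

Suppose $W\in L$ is positive semidefinite with kernel $U\ne\{0\}$, and let $H\in L$. As $\varepsilon\downarrow0$, the $\dim U$ smallest eigenvalues of $\varepsilon^{-1}W+H$ converge to the eigenvalues of the compression $H_U$ of $H$ to $U$. Applying this to $\pm H$ shows that both extreme eigenvalues of $H_U$ have multiplicity at least $\nu$.

Choose a positive semidefinite $W_0\in L$ whose kernel $U_0$ has dimension $\nu$. Fix a unit vector $v\in U_0$, and put $s=r-\nu$. Every compression $H_{U_0}$ is scalar, so $Hv\in\mathbf Rv+U_0^\perp$. The subspace $L'=\{H\in L:Hv=0\}$ therefore has codimension at most $s+1$ in $L$.

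For small $H\in L'$, zero is among the $\nu$ smallest eigenvalues of $W_0\pm H$, and these eigenvalues coincide. Hence $W_0\pm H\succeq0$, which forces $H$ to vanish on $U_0$. We can thus regard $L'$ as a subspace of $\mathbf S^s$, in which $W_0$ is positive definite.

Suppose $W\in L'$ is positive semidefinite and its kernel $U\subset\mathbf R^r$ strictly contains $U_0$. The compression $(W_0)_U$ is nonzero and has kernel $U_0$. By the observation above, $\dim U-\dim U_0\ge\mu$. So induction gives $\dim L'\le g(s)$, an inequality that is trivial when $s=0$. Finally,
$$\dim L\le s+1+g(s)=g(s+\mu)\le g(r).\qquad\square$$

## 4. Coverings and Monge–Ampère measures.

Suppose smooth convex functions $\varphi_t$ depend linearly on a parameter $t$. Their Hessians at each point then form a linear family of positive semidefinite matrices, so inequalities between determinants pass to the Monge–Ampère measures. We need a version of this fact for nonsmooth functions that depend linearly on $t$ only at the points of a compact set, which may have Lebesgue measure zero.

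We begin with one closed convex function $\varphi$ on $\mathbf R^r$, whose domain is a convex body with interior $\Omega$. Fix $h>0$. For $p\in\Omega$ and $\delta>0$, define
$$M(p)=\{v:\varphi(p+v)+\varphi(p-v)-2\varphi(p)\le h\},$$
$$\partial_\delta\varphi(p)=\{y:\varphi(p)+\varphi^*(y)-\langle p,y\rangle\le\delta\}.$$
The first set is a symmetric convex body, a version of the Macbeath region. The second is the usual approximate subdifferential.

**Lemma 4.1 (Local Shape).** *Let $p\in\Omega$.*

(i) *If $v\in\frac12M(p)$, then $\frac14M(p)\subset M(p+v)\subset2M(p)$.*

(ii) *The set $K=\partial_\delta\varphi(p)$ satisfies $\min\{\delta,h/2\}\,M(p)^\circ\subset K-K\subset(h+2\delta)M(p)^\circ$.*

*Proof.* Choose $y\in\partial\varphi(p)$ and put $f(v)=\varphi(p+v)-\varphi(p)-\langle y,v\rangle$. Then $f\ge0$, and $f\le h$ on $M(p)$.

(i) For $z\in\frac12M(p)$, we have $f(v+z)+f(v-z)-2f(v)\le2h$. Convexity in $z$ gives $z/2\in M(p+v)$. Conversely, let $z\in M(p+v)$. Since $\pm z/2$ is the midpoint of $v\pm z$ and $-v$,
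$$f(z/2)+f(-z/2)\le h/2+f(v)+f(-v)\le h.$$

(ii) By the formula for the support function of an approximate subdifferential [17, §23],
$$\sigma_{K-K}(v)=\inf_{s>0}\frac{f(sv)+\delta}{s}+\inf_{s>0}\frac{f(-sv)+\delta}{s}.$$
Let $v$ lie on the boundary of $M(p)$. Taking $s=1$ bounds the sum by $h+2\delta$. On the other hand, $f(sv)+f(-sv)>h$ for $s>1$, and the ratios $f(\pm sv)/s$ are nondecreasing. For one choice of sign, the ratio is therefore at least $h/2$ for all $s>1$. The corresponding infimum is at least $\min\{\delta,h/2\}$. $\square$

Now let $B\subset\Omega$ be compact. Choose a maximal family of points $p_j\in B$ such that, with $M_j=M(p_j)$, the sets $p_j+\frac1{72}M_j$ are disjoint. The family is finite, because the sets $M(p)$ for $p\in B$ contain a common ball.

**Lemma 4.2 (Primal and Dual Coverings).**

(i) *The sets $p_j+\frac18M_j$ cover $B$, and no point lies in more than $576^r$ of the sets $p_j+\frac12M_j$.*

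(ii) *Let $0<\varepsilon\le\frac12$. For any set of indices $\mathcal I$ and any points $p_j'\in p_j+\frac12M_j$,*
$$\sum_{j\in\mathcal I}|hM_j^\circ|\le C(\varepsilon,r)\,\Big|\bigcup_{j\in\mathcal I}\partial_{\varepsilon h}\varphi(p_j')\Big|,$$
*where the constant depends only on $\varepsilon$ and $r$.*

*Proof.* (i) Given $p\in B$, the set $p+\frac1{72}M(p)$ meets some $p_j+\frac1{72}M_j$, say at $q$. By Lemma 4.1, $M(p)\subset4M(q)\subset8M_j$. Hence $p\in p_j+\frac9{72}M_j$.

If a point $q$ lies in $p_j+\frac12M_j$, then $p_j+\frac1{72}M_j$ is contained in $q+4M(q)$ and has volume at least $144^{-r}|M(q)|$. Disjointness gives the overlap bound.

(ii) Put $K_j=\partial_{\varepsilon h}\varphi(p_j')$, and let $y_j$ be its centroid. The centroid of a convex body satisfies $K_j-y_j\supset(K_j-K_j)/(r+1)$. Lemma 4.1 therefore gives
$$K_j\supset y_j+2\beta hM_j^\circ,\qquad\text{where }\beta=\frac{\varepsilon}{4(r+1)}.$$
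It suffices to bound the overlap of the smaller sets $Q_j=y_j+\beta hM_j^\circ$.

Suppose $y\in Q_i\cap Q_j$. Define the nonnegative function $u_j=\varphi^*+\varphi(p_j')-\langle p_j',\cdot\rangle$, and define $u_i$ similarly. Their difference is affine. For $z\in\beta hM_i^\circ$, we have $y\pm z\in K_i$, so
$$u_j(y+z)+u_j(y-z)=u_i(y+z)+u_i(y-z)-2u_i(y)+2u_j(y)\le2h.$$
Thus $y\pm z\in\partial_{2h}\varphi(p_j')$. Lemma 4.1 yields $2z\in5hM(p_j')^\circ\subset20hM_j^\circ$. Taking polars, we obtain $M_j\subset(10/\beta)M_i$, and by symmetry $M_i\subset(10/\beta)M_j$. Furthermore,
$$\langle p_i'-p_j',z\rangle=(u_j-u_i)(y+z)-(u_j-u_i)(y)\le3h,$$
so $p_i'-p_j'\in(3/\beta)M_i$.

Fix $y$ and $i$. For all $j$ with $y\in Q_j$, the disjoint sets $p_j+\frac1{72}M_j$ lie in $p_i+C'M_i$ and have volume at least $|M_i|/C'$, for some $C'=C'(\varepsilon,r)$. This bounds their number. $\square$

We now introduce the parameter. Fix $t_0\in\mathbf R^d$. Call a finite set $J\subset\mathbf R^d$ *admissible* if it contains $t_0$ and generates a pointed convex cone, $\operatorname{cone}J$, with $t_0$ in its interior. For weights $w\in\mathbf R_+^J$, define
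$$\gamma(J,w)=\min\Big\{\sum_{t\in J}w_t\det A(t):\ A:\mathbf R^d\to\mathbf S^r\text{ linear},\ A(t_0)=I,\ A\succeq0\text{ on }J\Big\}.$$
The feasible set is nonempty and compact. By congruence, every linear map $A$ that is positive semidefinite on $J$ satisfies
$$\sum_{t\in J}w_t\det A(t)\ge\gamma(J,w)\det A(t_0).\tag{1}$$

**Proposition 4.1 (Transfer of Determinant Inequalities).** *Let $J$ be admissible. Let $\varphi_t$, for $t\in\operatorname{cone}J$, be closed convex functions whose common domain is a convex body in $\mathbf R^r$ with interior $\Omega$. Suppose $\varphi_t(p)$ is concave and positively homogeneous in $t$. Let $B\subset\Omega$ be compact, and assume the following at each $p\in B$.*

(a) *Each $\varphi_t$ is differentiable at $p$, and both $\varphi_t(p)$ and $\nabla\varphi_t(p)$ are linear in $t$.*

(b) *The tangent plane to $\varphi_{t_0}$ at $p$ meets the graph only above $p$.*

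*Then all weights $w\in\mathbf R_+^J$ satisfy*
$$\sum_{t\in J}w_t\operatorname{MA}(\varphi_t)(B)\ge576^{-r}\,\gamma(J,w)\operatorname{MA}(\varphi_{t_0})(B).$$

*Proof.* Write $\gamma=\gamma(J,w)$, $\varphi=\varphi_{t_0}$, and $\tau_t=\operatorname{MA}(\varphi_t)$. Choose $\Gamma>0$ such that $\Gamma t_0-t\in\operatorname{cone}J$ for all $t\in J$. For $p\in B$ and $p'$ in the common domain, the quantity
$$e_t(p,p')=\varphi_t(p')-\varphi_t(p)-\langle\nabla\varphi_t(p),p'-p\rangle$$
is nonnegative, superadditive, and positively homogeneous in $t$. Hence
$$0\le e_t(p,p')\le\Gamma e_{t_0}(p,p')\qquad(t\in J).\tag{2}$$
Let $\Lambda\subset\mathbf R^J$ be the subspace of restrictions to $J$ of linear functions on $\mathbf R^d$.

*Step 1.* **Nearly linear families.** We claim that for each $\eta>0$ there is an $\varepsilon\in(0,\frac12]$ with the following property. Let $M$ be a symmetric convex body lying between the balls of radii $1$ and $\sqrt r$ about zero. Let $g_t:\frac12M\to[0,\Gamma]$, for $t\in J$, be convex functions such that each vector $(g_t(z))_{t\in J}$ lies within $\Gamma\varepsilon$ of $\Lambda$ in the maximum norm. Then
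$$\sum_tw_t\operatorname{MA}(g_t)(\tfrac14M)\ge\gamma\operatorname{MA}(g_{t_0})(\tfrac18M)-\eta.\tag{3}$$

If not, take counterexamples with $\varepsilon\to0$. Along a subsequence, the bodies converge to a body $M$, and the functions converge locally uniformly on $\operatorname{int}\frac12M$. The limits $g_t$ are convex and satisfy $(g_t(z))_t\in\Lambda$ for all $z$. Choose a continuous function $\chi$ with values in $[0,1]$, equal to one on $\frac17M$ and supported in $\frac15M$. Proposition 2.2 gives
$$\sum_tw_t\int\chi\,d\operatorname{MA}(g_t)\le\gamma\int\chi\,d\operatorname{MA}(g_{t_0})-\eta.$$
Now mollify all the $g_t$ with a common nonnegative kernel. At each point of $\frac15M$, the resulting Hessians are positive semidefinite and linear in $t$, so they satisfy (1). Integrating against $\chi$ and shrinking the kernel contradicts the last inequality. This proves the claim.

*Step 2.* **Most regions are nearly linear.** Fix $\eta>0$ and the corresponding $\varepsilon$. For small $h>0$, construct $p_j$ and $M_j$ as in Lemma 4.2, and put $v_j=|hM_j^\circ|$.

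The diameters of the sets $M(p)$ tend to zero as $h\downarrow0$, uniformly for $p\in B$. Otherwise, by compactness, $\varphi$ would be affine on a segment centered at a point of $B$, contrary to (b). Moreover, approximate subdifferentials are locally bounded in $\Omega$. Lemma 4.2(ii), with parameter $\frac12$ and $p_j'=p_j$, therefore gives
$$\sum_jv_j\le C_0,\tag{4}$$
where $C_0$ is independent of $\eta$ and of $h\le1$.

Call an index $j$ *good* if, for each $p'\in p_j+\frac12M_j$, some $p\in B$ satisfies $e_{t_0}(p,p')\le\varepsilon h$. Call it *bad* otherwise. Since
$$e_{t_0}(p,p')=\varphi(p')+\varphi^*(\nabla\varphi(p))-\langle p',\nabla\varphi(p)\rangle,$$
each bad index has a point $p_j'\in p_j+\frac12M_j$ such that $\partial_{\varepsilon h}\varphi(p_j')$ misses the compact set $Y=\partial\varphi(B)$.

As $h\downarrow0$, the points $p_j'$ approach $B$ uniformly. By local boundedness and continuity, the sets $\partial_{\varepsilon h}\varphi(p_j')$ eventually lie in any prescribed open set $U\supset Y$. We can make $|U\setminus Y|$ arbitrarily small, so Lemma 4.2(ii) shows that
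$$\sum_{j\text{ bad}}v_j\to0\qquad\text{as }h\downarrow0.\tag{5}$$

*Step 3.* **Summation.** By John's theorem, there are invertible linear maps $R_j$ such that $R_j^{-1}M_j$ lies between the balls of radii $1$ and $\sqrt r$. For a fixed $j$, define
$$g_t(z)=h^{-1}e_t(p_j,p_j+R_jz).$$
On $R_j^{-1}M_j$ we have $g_{t_0}\le1$, and hence $0\le g_t\le\Gamma$ by (2). Also,
$$\tau_t(p_j+R_jS)=h^r|\det R_j|^{-1}\operatorname{MA}(g_t)(S),$$
and the scaling factor is comparable to $v_j$, with constants depending only on $r$. The subgradients of $g_{t_0}$ on $\frac18R_j^{-1}M_j$ are uniformly bounded. Thus, for a constant $C_1=C_1(r)$,
$$\tau_{t_0}(p_j+\tfrac18M_j)\le C_1v_j.\tag{6}$$

Suppose $j$ is good. For each $p\in B$, the difference $e_t(p_j,p')-e_t(p,p')$ is linear in $t$. By (2), the functions $g_t$ therefore meet the conditions of Step 1. After enlarging $C_1$, inequality (3) becomes
$$\sum_tw_t\tau_t(p_j+\tfrac14M_j)\ge\gamma\,\tau_{t_0}(p_j+\tfrac18M_j)-C_1\eta v_j.$$
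Let $B_h=\bigcup_j(p_j+\frac14M_j)$. Summing over the good indices, and using Lemma 4.2(i), (4), and (6), we obtain
$$576^r\sum_tw_t\tau_t(B_h)\ge\gamma\,\tau_{t_0}(B)-\gamma C_1\sum_{j\text{ bad}}v_j-C_0C_1\eta.$$
The sets $B_h$ contain $B$ and eventually lie in any neighborhood of it. Let $h\downarrow0$, using (5), and then let $\eta\downarrow0$. $\square$

## 5. Main result.

We can now show that a small set of degenerate objectives forces a matrix representation of almost every normal cone.

**Theorem 5.1 (Generic Spectrahedral Structure).** *Let $F\subset\mathbf R^n$ be a convex body, and suppose $\mathcal H^{n-\mu}(Z_F)=0$ for an integer $\mu$ with $1\le\mu\le n-1$. Then, for almost every $c\in\mathbf R^n$, the normal cone $N_F(x_c)$ has a representation of order $n-\dim N_F(x_c)$ and multiplicity $\mu$.*

*Notes:* The proof measures how the normal cones spread apart, by comparing their traces on parallel slices of $\mathbf R^n$. Since $Z_F$ is small, the cones must crowd together near their relative boundaries. Proposition 4.1 converts this crowding into the vanishing of a determinant.

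The hypothesis does not imply partial smoothness. For example, let $F$ be the product of two $C^1$ convex bodies in $\mathbf R^m$, where $m\ge2$. However irregular their curvatures, $Z_F$ is the union of two $m$-dimensional subspaces, and the theorem applies with $\mu=m-1$.

*Proof.*

*Step 1.* **Reduction to a slice.** By Proposition 2.1, there is a Borel set $G$ of full measure consisting of nonzero objectives with unique nondegenerate maximizers. On $G$, the map $c\mapsto x_c$ is continuous. Hence $c\mapsto N_F(x_c)$ is outer semicontinuous, and so is Borel as a map into the space of closed sets (Rockafellar and Wets [18, Chapter 14]).

The cones having a representation of given order and multiplicity form a $\sigma$-compact family in that space. Indeed, such a cone depends continuously on an orthonormal basis of its span, the map $A$, and a point where $A$ equals $I$, and the eigenvalue condition on $A$ is closed. The set of $c\in G$ violating the conclusion is therefore Borel.

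Every subspace projects isomorphically onto some coordinate subspace. So it suffices to fix a splitting $\mathbf R^n=\mathbf R^d\times\mathbf R^r$ and consider the Borel set $G'$ of those $c\in G$ for which $\operatorname{span}N_F(x_c)$ projects isomorphically onto $\mathbf R^d$. We may assume $G'\ne\emptyset$. The relative boundary of a pointed $d$-dimensional cone has positive $\mathcal H^{d-1}$ measure. Hence $n-\mu>d-1$, or equivalently $\mu\le r$.

Write $c=(t,y)$ and $x=(q,p)$. By Fubini's theorem, we need only fix $t_0$ and prove the conclusion for almost every $y$ with $(t_0,y)\in G'$. For such a vector $y$, with maximizer $x=(q,p)$, we can write
$$N_F(x)=\{(t,at):t\in T\}.$$
Here $a:\mathbf R^d\to\mathbf R^r$ is linear, and $T$ is a pointed closed convex cone containing $t_0$ in its interior. Our task is to represent $T$. By Lusin's theorem, we may restrict $y$ to a compact set on which $x$, $a$, and $T$ are continuous.

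*Step 2.* **Partial conjugates.** Define
$$\varphi_t(p')=-\max\{\langle t,q'\rangle:(q',p')\in F\},$$
with value $+\infty$ outside the projection of $F$. This function is closed and convex in $p'$, and concave and positively homogeneous in $t$. Its conjugate is $\sigma_F(t,\cdot)$.

Take $x=(q,p)$ as above, and let $t\in T$. Then $\varphi_t(p)=-\langle t,q\rangle$, and so
$$y'\in\partial\varphi_t(p)\iff(t,y')\in N_F(x)\iff y'=at.$$
Thus $p$ is interior to the domain, and $\varphi_t$ is differentiable there with gradient $at$ [17, Theorem 25.1]. In particular, $p$ determines $y=\nabla\varphi_{t_0}(p)$. We may therefore write $a_p$ and $T_p$, where $p$ ranges over a compact set $P$. Uniqueness of the maximizer $x$ gives condition (b) of Proposition 4.1.

Put $\tau_t=\operatorname{MA}(\varphi_t)$ and $\tau=\tau_{t_0}$. On $P$, the measure $\tau$ corresponds to Lebesgue measure in $y$. Let $f_t$ be a Borel density, with respect to $\tau$, of the absolutely continuous part of $\tau_t$.

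For an admissible set $J$, Proposition 4.1 applies to every compact subset of $\{p\in P:J\subset T_p\}$. Consider compact subsets that avoid a $\tau$-null set carrying the singular parts of the measures $\tau_t$, for $t\in J$. We deduce, for each $w\in\mathbf R_+^J$, that
$$\sum_{t\in J}w_tf_t(p)\ge576^{-r}\gamma(J,w)\quad\text{for $\tau$-almost every $p\in P$ with }J\subset T_p.\tag{7}$$

*Step 3.* **Decay at the boundary.** Set $k=r+1-\mu\ge1$, so that $k+d-1=n-\mu$. Apply Proposition 2.3 to the map $(t,y)\mapsto(t-t_0)/|t-t_0|$. We obtain a countable dense set $\Theta\subset S^{d-1}$ such that, for each $\theta\in\Theta$, the set
$$Z_\theta=Z_F\cap\{(t_0+s\theta,y):s>0,\ y\in\mathbf R^r\}$$
satisfies $\mathcal H^k(Z_\theta)=0$.

Fix $\theta\in\Theta$, and define $b(p)=\sup\{s:t_0+s\theta\in T_p\}$. When $b(p)$ is finite, let $s_j(p)$ be the integer multiple of $2^{-j}$ satisfying
$$2^{-j}\le b(p)-s_j(p)<2^{1-j}.$$

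**Claim.** *For $\tau$-almost every $p\in P$ with $b(p)<\infty$,*
$$\liminf_{j\to\infty}\,2^{j(\mu-1)}f_{t_0+s_j(p)\theta}(p)=0.\tag{8}$$

*Proof of Claim.* Otherwise there exist a Borel set $S\subset P$ with $\tau(S)>0$, a number $\delta>0$, and an index $j_0$ such that
$$s_j(p)>0\quad\text{and}\quad f_{t_0+s_j(p)\theta}(p)\ge\delta\,2^{-j(\mu-1)}\qquad(p\in S,\ j\ge j_0).$$
For $p\in S$, the point $\zeta(p)=\big(t_0+b(p)\theta,\ a_p(t_0+b(p)\theta)\big)$ lies in $Z_\theta$.

Let $U\subset\mathbf R^n$ be a closed set of diameter at most $2^{-j}$, where $j\ge j_0$. On $S\cap\zeta^{-1}(U)$, the function $s_j$ takes at most two values. Fix one such value $s$, let $S'$ be the corresponding subset, and put $t=t_0+s\theta$. The maps $a_p$ are uniformly bounded, so the set $\partial\varphi_t(S')=\{a_pt:p\in S'\}$ has diameter $O(2^{-j})$. Consequently,
$$\delta\,2^{-j(\mu-1)}\tau(S')\le\int_{S'}f_t\,d\tau\le|\partial\varphi_t(S')|=O(2^{-jr}),$$
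uniformly in $U$ and $j$.

It follows that $\tau(S\cap\zeta^{-1}(U))\le C_2(\operatorname{diam}U)^k$ for some constant $C_2$ and all closed sets $U$ of small diameter. Summing over any fine cover of $Z_\theta$ gives $\mathcal H^k(Z_\theta)>0$, a contradiction. $\square$

*Step 4.* **Construction of the representation.** The set
$$\mathcal T=\{t_0+s\theta:\theta\in\Theta,\ s\ge0\text{ a dyadic rational}\}$$
is countable and dense in $\mathbf R^d$. Fix $p\in P$ outside the null sets in (8), for all $\theta\in\Theta$, and outside those in (7), for all admissible $J\subset\mathcal T$ and all nonnegative integer weights. We show that $T_p$ has the required representation.

List as $\theta_1,\theta_2,\dots$ the directions in $\Theta$ along which the ray from $t_0$ leaves $T_p$. Denote the exit points by $t_0+b_i\theta_i$. They are dense in the boundary of $T_p$, because the gauge of $T_p-t_0$ is continuous. Enumerate also the set $\mathcal T\cap T_p$, which is dense in $T_p$.

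Let $l$ be a large integer. For each listed direction with $i\le l$, use (8) to choose $j_i\ge l$ such that the corresponding number $s_{j_i}$ is positive and the point $t^i=t_0+s_{j_i}\theta_i$ satisfies
$$2^{j_i(\mu-1)}f_{t^i}(p)\le l^{-2}.$$
Let $J$ consist of $t_0$, the points $t^i$, the points $t^i+2^{-j_i}\theta_i$, and the first $l$ points of $\mathcal T\cap T_p$. Then $J\subset\mathcal T\cap T_p$, and $J$ is admissible for large $l$. Give each $t^i$ the weight $2^{j_i(\mu-1)}$, and give all other points weight zero. By (7), some linear map $A_l$, positive semidefinite on $J$ and with $A_l(t_0)=I$, satisfies
$$2^{j_i(\mu-1)}\det A_l(t^i)\le576^r/l\qquad(i\le l).\tag{9}$$

The point $t^i$ is a convex combination of $t_0$ and $t^i+2^{-j_i}\theta_i$, with weight at least $2^{-j_i}/b_i$ on $t_0$. Every eigenvalue of $A_l(t^i)$ is therefore at least $2^{-j_i}/b_i$. Let $\lambda_\mu$ denote the $\mu$th smallest eigenvalue. Using this lower bound for the first $\mu-1$ eigenvalues in (9) gives
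$$\lambda_\mu\big(A_l(t^i)\big)^{\,r-\mu+1}\le576^r\,b_i^{\mu-1}/l.\tag{10}$$

For large $l$, the maps $A_l$ are positive semidefinite on a fixed neighborhood of $t_0$. Since $A_l(t_0)=I$, they are bounded. Let $A$ be a cluster point. Then $A(t_0)=I$, and $A\succeq0$ on $T_p$. For each fixed $i$, we have $t^i\to t_0+b_i\theta_i$ as $l\to\infty$, so (10) gives $\lambda_\mu(A(t_0+b_i\theta_i))=0$. By continuity, $\dim\ker A(t)\ge\mu$ on the whole boundary of $T_p$.

Finally, suppose $A(t)\succeq0$ for some $t\notin T_p$. Then $A$ would be positive definite where the segment from $t_0$ to $t$ leaves $T_p$, which is impossible. Hence $T_p=\{t:A(t)\succeq0\}$. $\square$

For example, the cone over the planar set $\{u^4+v^4\le1\}$ is not spectrahedral (Helton and Vinnikov [11]). If a copy of it is the normal cone for a nonnull set of objectives, then $\mathcal H^{n-1}(Z_F)>0$, whatever the body and the ambient dimension. We also obtain a bound involving only dimensions.

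**Corollary 5.1 (Lower Bound on Degeneracy).** *Let $F\subset\mathbf R^n$ be a convex body such that $N_F(x_c)$ has codimension $r$ for a nonnull set of objectives $c$. Then*
$$\mathcal H^k(Z_F)>0\qquad\text{for}\qquad k=n-1-\Big\lfloor\frac{r(r+2)}{2n-r}\Big\rfloor.$$
*In particular, $\mathcal H^{n-1}(Z_F)>0$ whenever $n>r(r+3)/2$.*

*Proof.* Since $r\le n-1$, we have $k\ge0$. The case $k=0$ holds because $0\in Z_F$. If $k\ge1$ and $\mathcal H^k(Z_F)=0$, then Theorem 5.1 applies with $\mu=n-k$. Proposition 3.1 gives $n-r\le g(r)$, or equivalently $\mu(2n-r)\le r(r+2)$. This contradicts the definition of $k$. $\square$

By polarity, the main result complements Larman's theorem.

**Corollary 5.2 (Faces of Convex Bodies).** *Let $K\subset\mathbf R^n$ be a convex body. Suppose the union of the relative boundaries of its proper exposed faces has $\mathcal H^{n-2}$ measure zero. Then $\mathcal H^{n-1}$-almost every boundary point of $K$ lies in the relative interior of a face that is a spectrahedron.*

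*Proof.* Assume $0\in\operatorname{int}K$, and let $F=K^\circ$. The proper exposed faces of $K$ are the sections $\{c\in N_F(x):\langle c,x\rangle=1\}$, for boundary points $x$ of $F$ [2, Proposition 2.3]. Thus $Z_F$ consists of zero and the rays through the given union, and so $\mathcal H^{n-1}(Z_F)=0$. Now apply Proposition 2.1 and Theorem 5.1, whose conclusions are invariant under positive scaling of $c$. $\square$

## 6. Sharpness.

We end by showing that Theorem 5.1 captures every restriction on the generic normal cone, even for semialgebraic sets.

Our examples are projections of semidefinite feasible regions. Let $I,H_1,\dots,H_n$ be a basis of a subspace $L\subset\mathbf S^{r+1}$. Write $H(c)=\sum_ic_iH_i$, and define
$$F=\big\{(\operatorname{tr}H_1X,\dots,\operatorname{tr}H_nX):X\succeq0,\ \operatorname{tr}X=1\big\}.\tag{11}$$
This is a semialgebraic convex body with support function $\lambda_{\max}(H(c))$. If $x$ is the image of $X$, then the map $c\mapsto\langle c,x\rangle I-H(c)$ gives a linear isomorphism
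$$N_F(x)\cong\{W\in L:W\succeq0,\ WX=0\}.\tag{12}$$

**Lemma 6.1 (Regular Objectives).** *Suppose the largest eigenvalue of $H(c)$ is simple, with a unit eigenvector $v$ satisfying $Lv=\mathbf R^{r+1}$. Then $c$ is regular for the body (11), with an active manifold of dimension $r$.*

*Proof.* The condition on $Lv$ says that the map $\omega(v')=(v'^TH_iv')_i$, defined on the unit sphere, is an immersion at $v$. It therefore maps a small neighborhood of $v$ onto an $r$-dimensional manifold $\mathcal M\subset F$.

The normal space to $\mathcal M$ at $\omega(v')$ consists of those $c'$ for which $v'$ is an eigenvector of $H(c')$. Within this space, $N_F(\omega(v'))$ is defined by positive semidefiniteness of $\langle c',\omega(v')\rangle I-H(c')$ on $v'^\perp$. This inequality is strict at $(v,c)$. Hence the normal cone at $\omega(v)$ spans the normal space, contains $c$ in its relative interior, and varies continuously along $\mathcal M$. The eigenvalue gap gives uniqueness and quadratic decay. The hypotheses persist for nearby objectives, with the same manifold. $\square$

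The next proof borders a matrix representation by one row and column. This device is familiar from the construction of homogeneous cones (Rothaus [19]).

**Theorem 6.1 (Realization).** *Let $C$ be a $d$-dimensional cone with a representation of order $r$ and multiplicity $\mu$, and put $n=d+r$. Then some semialgebraic convex body $F\subset\mathbf R^n$ has the following properties.*

(i) $\dim Z_F\le n-\mu-1$.

(ii) *Outside a semialgebraic set of dimension at most $n-\mu$, every objective $c$ is regular, with an active manifold of dimension $r$, and $N_F(x_c)$ is linearly isomorphic to $C$.*

*Proof.* Normalize the representation $A:\mathbf R^d\to\mathbf S^r$ so that it takes the value $I$. Let $L$ be the $(n+1)$-dimensional space of matrices
$$W=\begin{pmatrix}\alpha&b^T\\ b&A(t)\end{pmatrix}\qquad(\alpha\in\mathbf R,\ b\in\mathbf R^r,\ t\in\mathbf R^d),$$
and define $F$ by (11). To an objective $c$, associate the singular positive semidefinite matrix $W=\sigma_F(c)I-H(c)$. Since $c$ is a linear function of $W$, we can count dimensions using $(\alpha,b,t)$. Positive semidefiniteness means that
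$$t\in C,\qquad b\in\operatorname{range}A(t),\qquad\alpha\ge b^TA(t)^\dagger b,$$
where $\dagger$ denotes the pseudoinverse.

Suppose first that $A(t)\succ0$. Then $\ker W$ is spanned by a vector $v=(1,u)$, and $Lv=\mathbf R^{r+1}$. By Lemma 6.1, $c$ is regular. By (12), its normal cone is isomorphic to
$$\left\{\begin{pmatrix}u^TA(t')u&-u^TA(t')\\-A(t')u&A(t')\end{pmatrix}:t'\in C\right\}\cong C.$$
All remaining matrices $W$ have $t\in\operatorname{rbd}C$. They form a set of dimension at most $(d-1)+(r-\mu)+1=n-\mu$. This proves (ii).

Now let $c\in Z_F$, so that $t\in\operatorname{rbd}C$. The matrices with $t\in\operatorname{rbd}C$ and $\alpha=b^TA(t)^\dagger b$ form a set of dimension at most $n-\mu-1$. We may therefore assume $\alpha>b^TA(t)^\dagger b$, in which case $\ker W=\{0\}\times\ker A(t)$.

The matrix $W$ lies in the relative boundary of one of the cones (12). A matrix $W'$ in the relative interior of that cone satisfies $\{0\}\ne\ker W'\subsetneq\ker W$. Its lower block $A(t')$ is then singular, with a strictly smaller kernel than $A(t)$. Hence $\dim\ker A(t)\ge\mu+1$. Such matrices $W$ form a set of dimension at most $(d-1)+(r-\mu-1)+1=n-\mu-1$. This proves (i). $\square$

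Combining Theorems 5.1 and 6.1 gives an exact criterion.

**Corollary 6.1 (Characterization).** *Let $C$ be a pointed closed convex cone of dimension $d$, where $1\le d\le n$, and let $1\le\mu\le n-1$ be an integer. The following properties are equivalent.*

(i) *Some convex body $F\subset\mathbf R^n$ satisfies $\mathcal H^{n-\mu}(Z_F)=0$ and has $N_F(x_c)\cong C$ for a nonnull set of objectives.*

(ii) *The cone $C$ has a representation of order $n-d$ and multiplicity $\mu$.*

(iii) *Some semialgebraic convex body $F\subset\mathbf R^n$ satisfies $\dim Z_F\le n-\mu-1$ and has $N_F(x_c)\cong C$ for a dense open set of objectives.*

For example, let $C$ be the cone of positive semidefinite Hermitian $m\times m$ matrices over the reals, complex numbers, or quaternions, and let $\mu=1$, $2$, or $4$, respectively. Its action on column vectors is a representation of order $r=m\mu$ and multiplicity $\mu$, with $\dim C=g(r)$. The resulting bodies attain the bound in Corollary 5.1. We do not claim that this numerical bound is optimal for every pair $(n,r)$. For general pairs, Corollary 6.1 reduces the question to one about spaces of matrices.

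The threshold between codimension one and codimension two is, however, exact for all pairs. This holds even for the larger set $E_F$.

**Theorem 6.2 (Exceptional Sets of Codimension Two).** *Let $n\ge2$ and $0\le r<n$. There exists a convex body $F\subset\mathbf R^n$ with $\dim E_F\le n-2$, having an $r$-dimensional active manifold at some regular objective, if and only if $n\le r(r+3)/2$. When such a body exists, it can be chosen semialgebraic.*

*Proof.* Near a regular objective, the normal cones have codimension equal to the dimension of the active manifold. Necessity thus follows from Corollary 5.1, since $Z_F\subset E_F$.

For sufficiency, a Euclidean ball handles the case $r=n-1$. Suppose $r+2\le n\le r(r+3)/2$, and choose generic matrices $H_1,\dots,H_n\in\mathbf S^{r+1}$. Together with $I$ they are linearly independent, so (11) defines a convex body. We count the nonzero objectives not covered by Lemma 6.1.

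For fixed $c\ne0$, the linear map $(H_i)\mapsto H(c)$ is surjective, and symmetric matrices with a multiple eigenvalue have codimension two. For generic $(H_i)$, the objectives giving a multiple eigenvalue therefore form a set of dimension at most $n-2$.

For each remaining objective not covered by the lemma, there exist orthonormal vectors $v,w$ such that
$$H(c)v\in\mathbf Rv,\qquad w^TH_iv=0\quad(i=1,\dots,n).$$
For fixed $(c,v,w)$, these are $r+n-1$ independent linear conditions on $(H_i)$. To see this, change coordinates so that $c=(1,0,\dots,0)$: there are then $r$ conditions on $H_1$ and one on each other matrix. The triples $(c,v,w)$ form a set of dimension $n+2r-1$. For generic $(H_i)$, those satisfying the conditions therefore form a semialgebraic set of dimension at most $r\le n-2$. Projecting onto $c$ completes the proof. $\square$

## References

[1] Alizadeh, F., J.-P. A. Haeberly, M. L. Overton. 1997. Complementarity and nondegeneracy in semidefinite programming. *Math. Programming* **77** 111–128.

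[2] Bolte, J., A. Daniilidis, A. S. Lewis. 2011. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* **36** 55–70.

[3] Caravenna, L., S. Daneri. 2010. The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.* **258** 3604–3661.

[4] de Carli Silva, M. K., L. Tunçel. 2018. Strict complementarity in MaxCut SDP. arXiv:1806.01173.

[5] Drusvyatskiy, D., A. S. Lewis. 2011. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* **139** 2519–2527.

[6] Drusvyatskiy, D., A. D. Ioffe, A. S. Lewis. 2016. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** 513–534.

[7] Ewald, G., D. G. Larman, C. A. Rogers. 1970. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** 1–20.

[8] Federer, H. 1969. *Geometric Measure Theory*. Springer, Berlin.

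[9] Friedland, S., J. W. Robbin, J. H. Sylvester. 1984. On the crossing rule. *Comm. Pure Appl. Math.* **37** 19–37.

[10] Gutiérrez, C. E. 2001. *The Monge–Ampère Equation*. Birkhäuser, Boston.

[11] Helton, J. W., V. Vinnikov. 2007. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.* **60** 654–674.

[12] Kuiper, N. H. 1970. Minimal total absolute curvature for immersions. *Invent. Math.* **10** 209–238.

[13] Larman, D. G. 1971. On a conjecture of Klee and Martin for convex bodies. *Proc. London Math. Soc.* **23** 668–682.

[14] Ma, J., D. Sun. 2026. Solution set dimensions in convex optimization and primal–polar facial signatures. arXiv:2610.16901.

[15] Macbeath, A. M. 1952. A theorem on non-homogeneous lattices. *Ann. of Math.* **56** 269–293.

[16] Pataki, G., L. Tunçel. 2001. On the generic properties of convex optimization problems in conic form. *Math. Programming* **89** 449–457.

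[17] Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

[18] Rockafellar, R. T., R. J.-B. Wets. 1998. *Variational Analysis*. Springer, Berlin.

[19] Rothaus, O. S. 1966. The construction of homogeneous convex cones. *Ann. of Math.* **83** 358–376.

[20] Zak, F. L. 1993. *Tangents and Secants of Algebraic Varieties*. American Mathematical Society, Providence, RI.

[21] Zamfirescu, T. 1980. The curvature of most convex surfaces vanishes almost everywhere. *Math. Z.* **174** 135–139.
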